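\documentclass[journal,twoside,9pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[sort]{cite}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\begin{document}

\title{Size and Conservatism of LMI Conditions for Gaussian Parameterized Linear Matrix Inequalities in the Form of Double Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to logarithmic factors, how conservative the best linear matrix inequality (LMI) condition of a given size is for a random parameterized LMI in double sum form. The sum has $r$ rules and independent Gaussian coefficients of order $n$, with a margin added to the diagonal terms. Conservatism is the factor by which a condition overstates the margin that is needed. All sufficient conditions that are affine in the data are admitted, with any structure and any number of slack variables. Let $m=\min\{r,n\}$. For total row sizes $L$ between $(rn)^3$ and $e^m$, the least conservatism is $\sqrt{m/\log L}$, up to factors logarithmic in $r$. One explicit LMI without slack variables attains this order. For scalar-weighted sum relaxations, the class that contains the conditions of Tuan \emph{et al.} and of Kim and Lee, the least conservatism has order $\sqrt{rm}/\log L$. The main tool is an approximation result: after a fixed amount of Gaussian smoothing, every square-integrable positive semidefinite matrix function is close to a positive semidefinite polynomial, with an error nearly exponentially small in the degree and independent of the number of variables.
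\end{abstract}

\section{Introduction}

Stability and performance requirements for T-S fuzzy systems commonly take the form of a parameterized linear matrix inequality (PLMI) that is quadratic in the membership functions. In practice, the PLMI is replaced by finitely many sufficient LMIs. Some of these conditions are weighted sums of the coefficient matrices~\cite{Tuan}, some use slack variables~\cite{Kim2000,Liu}, and some pass to multiple sums through P\'olya's theorem~\cite{Sala}. Kim and Lee~\cite{KL} improved the condition of~\cite{Tuan} by means of Young's inequality, and later treated nested sums~\cite{KL2}. Their condition grows exponentially with the number of rules. They regard this growth as the price of the improvement, and they leave open a comparison with slack variable approaches.

Behind both points lies one question: how much conservatism can LMIs of a given size remove? An answer needs a lower bound valid for all LMI conditions, and it is more informative if it concerns ordinary data than specially constructed instances. The available bounds for general LMIs are of the worst-case kind. There is no exact condition for scalar data with at least five rules~\cite{BKT}. Lee, Raghavendra, and Steurer~\cite{LRS} bounded the size of semidefinite relaxations of combinatorial problems, and Kothari and Lin~\cite{KoL} recently obtained exponential bounds. Worst-case bounds for separable states, which are closely related to biquadratic forms, appear in~\cite{GHR}. For random data, lower bounds are known for the sum-of-squares (SOS) hierarchy~\cite{BHK,HKP,BGL,PR}, for the basic semidefinite relaxation of our problem with scalar data~\cite{BKW}, and for general linear programs on constraint satisfaction problems~\cite{BCR}. We are not aware of a corresponding bound for arbitrary LMIs.

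This paper proves such a bound for double sums with Gaussian coefficients. Consider $r$ rules, matrices of order $n\ge r$, and a total row size $L$ with $(rn)^3\le L\le e^r$. Up to logarithmic factors, every LMI condition that is affine in the data overstates the required margin by $\sqrt{r/\log L}$, and an explicit condition does no worse. Scalar-weighted sums achieve only $r/\log L$, the square of this value. We also evaluate the known conditions when $n/r\to\infty$. The condition of~\cite{KL} lowers the conservatism of~\cite{Tuan} from about $r/\sqrt2$ to about $\sqrt{r/2}$, and the standard slack variable condition does at least as well.

The lower bound uses the truncated likelihood ratio of pseudo-calibration and the low-degree method~\cite{BHK,HKP,KWB}. As in~\cite{LRS}, a factor of a semidefinite factorization is replaced by a square of low degree. A noise operator also appears in~\cite{KoL}. The new ingredient is Lemma~\ref{lem:smooth}, which makes this replacement with nearly exponential accuracy in any number of variables.

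\textit{Notations:} We write $\mathbb{I}_r=\{1,\ldots,r\}$, and $\Sy^n$ ($\Sy^n_+$) for the real symmetric (positive semidefinite) matrices of order $n$. The Euclidean or Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $|\cdot|$, and $|\cdot|_{\rm op}$ is the operator norm. For a random matrix, $\|A\|=(\E|A|^2)^{1/2}$. Functions on $\R^D$ are regarded as random variables under the standard Gaussian measure. A GOE matrix is $\sqrt{2/n}$ times a standard Gaussian element of $\Sy^n$. Logarithms are natural, and $c,C$ are positive absolute constants that may change from line to line.

\section{Problem Formulation}

Let $r,n\ge2$ and $\Phi_{ij}\in\Sy^n$. We study the PLMI
\begin{align}
\Phi(h)=\sum_{i=1}^r\sum_{j=1}^r h_ih_j\Phi_{ij}\prec0,
\label{eq:PLMI}
\end{align}
required for all $h\ge0$ with $\sum_ih_i=1$. By homogeneity, one may normalize $|h|=1$ instead. Two known conditions serve as references.

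\begin{lemma}[\cite{Tuan,KL}]\label{lem:known}
Each of the following implies \eqref{eq:PLMI}:
\begin{enumerate}
\item $\Phi_{ii}\prec0$ and $\frac{2}{r-1}\Phi_{ii}+\Phi_{ij}+\Phi_{ji}\prec0$ for all $i\ne j$;
\item $\Phi_{ii}+\frac12\sum_{j\in S}(\Phi_{ij}+\Phi_{ji})\prec0$ for all $i$ and all $S\subset\mathbb{I}_r\setminus\{i\}$.
\end{enumerate}
\end{lemma}

An \emph{LMI condition} is a finite system of strict or nonstrict LMIs and linear equations, jointly affine in the data $(\Phi_{ij})$ and a vector $X$ of slack variables, whose feasibility in $X$ implies \eqref{eq:PLMI} for all data. Its \emph{size} $L$ is the total row size of the LMIs, the measure used in~\cite{KL}. No symmetry or block structure is assumed. This class contains the conditions of~\cite{Tuan,Kim2000,Liu,Sala,KL,KL2}, SOS relaxations, and conditions based on fixed partitions of the simplex. A \emph{sum relaxation} is an LMI condition of the form
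\begin{align}
\sum_{i,j}(M_k)_{ij}\Phi_{ij}\prec0,\qquad k\in\mathbb{I}_q,
\label{eq:sum}
\end{align}
with nonzero weights $M_k\in\R^{r\times r}$. Its size is $nq$. Both conditions of Lemma~\ref{lem:known} are sum relaxations.

We test conditions on the data
\begin{align}
\Phi_{ii}=G_{ii}-\lambda I,\qquad \Phi_{ij}=G_{ij}\quad(i\ne j),
\label{eq:data}
\end{align}
where the $r^2$ matrices $G_{ij}$ are independent GOE matrices. Thus each rule has a margin $\lambda\ge0$ with which to absorb the cross terms. For an LMI condition $\mathcal C$, let $\lambda(\mathcal C)$ be the infimum of the margins at which $\mathcal C$ is feasible with probability at least $1/2$. Define $\lambda_*$ in the same way for \eqref{eq:PLMI} itself. The \emph{conservatism} of $\mathcal C$ is
\[
\theta(\mathcal C)=\lambda(\mathcal C)/\lambda_*\ge1 .
\]
The problem is to find the least conservatism among conditions of size at most $L$.

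\section{Main Results}

We use the following standard facts~\cite{BLM,Janson,AGZ}.
\begin{itemize}
\item A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$. It deviates from its mean by $s$ in a given direction with probability at most $e^{-s^2/2}$.
\item A polynomial of degree $j$ in independent Gaussians or random signs satisfies $\|f\|_{L^p}\le(p-1)^{j/2}\|f\|_{L^2}$ for $p\ge2$. By Minkowski's inequality, this hypercontractive bound extends to vector-valued $f$.
\item The largest eigenvalue of a GOE matrix has mean at most $2$. Its median $a_n$ tends to $2$, and $a_n\ge c$ for $n\ge2$.
\end{itemize}
Three lemmas prepare the main theorem. The first locates the true margin.

\begin{lemma}\label{lem:true}
We have $c\sqrt{1+r/n}\le\lambda_*\le C\sqrt{1+r/n}$, and $\lambda_*\to2$ as $n/r\to\infty$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:true}.
\end{IEEEproof}

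For $0<v\le1$, define the smoothing operator
\[
T_vA(g)=\E_{g'}A(\sqrt v\,g+\sqrt{1-v}\,g'),
\]
where $g'$ is standard Gaussian. It multiplies the Hermite component of degree $j$ by $v^{j/2}$. Hence it is a self-adjoint contraction, and $T_vT_w=T_{vw}$. Truncating the Hermite series of $T_vA$ gives a good approximation, but may destroy semidefiniteness. The next lemma preserves it.

\begin{lemma}\label{lem:smooth}
Let $A:\R^D\to\Sy^L_+$ be measurable with $\|A\|<\infty$, and let $K\ge1$ be an integer. There is a matrix polynomial $\tilde A$ of degree at most $80K^22^K$ such that $\tilde A(g)\succeq0$ for every $g\in\R^D$ and
\[
\|T_{1/144}A-\tilde A\|\le2\sqrt L\,e^{-2^K/40}\|A\|.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:smooth}.
\end{IEEEproof}

Since $\tilde A$ is semidefinite everywhere, it remains so on data that violate the PLMI. This turns a moment estimate into a bound on semidefinite factorizations.

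\begin{lemma}\label{lem:transfer}
Let $\xi,\xi'$ be independent, identically distributed elements of a finite set $\Xi$, and let $\phi(\xi)\in\R^D$ be unit vectors. Let $\mathcal K\subset\R^D$ have Gaussian measure $p>0$, and let $\mu\ge0$. Suppose that there are $A_0(g),B_0(\xi)\in\Sy_+^{L_0}$ with
\begin{align}
\mu-\langle g,\phi(\xi)\rangle=\langle A_0(g),B_0(\xi)\rangle,\qquad g\in\mathcal K,\ \xi\in\Xi.
\label{eq:factor}
\end{align}
Put $L_1=L_0+D+1$, let $K$ be the least integer with $2^K\ge40\log(3L_1^2)$, and put $d=80K^22^K$. If $t>0$ satisfies
\begin{align}
\sum_{j=0}^d\frac{t^{2j}}{j!}\,\E|\langle\phi(\xi),\phi(\xi')\rangle|^j\le2,
\label{eq:moment}
\end{align}
then $t/12\le2\mu+3\sqrt{2\log(1/p)}+7$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:transfer}.
\end{IEEEproof}

We can now bound all LMI conditions at once.

\begin{theorem}\label{th:lower}
Let $\mathcal C$ be any LMI condition of size at most $L$, and put
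\[
\ell=\log(Lrn)\,\bigl(\log\log(Lrn)\bigr)^2 .
\]
If $0\le\lambda\le c\sqrt{r/\ell}$, then $\mathcal C$ is feasible for the data \eqref{eq:data} with probability at most $C\exp(-c\,rn/\ell)$.
\end{theorem}
\begin{IEEEproof}
Write $(G_{ij})=\sqrt{2/n}\,g$, where $g$ is standard Gaussian in $(\Sy^n)^{r\times r}\cong\R^D$ and $D=r^2n(n+1)/2$. For a pair $\xi=(h,x)$ of unit vectors with $h\ge0$, put $\phi(\xi)=(h_ih_jxx^T)_{i,j}$. Then
\begin{align}
-x^T\Phi(h)x&=\lambda-\sqrt{2/n}\,\langle g,\phi(\xi)\rangle,\label{eq:form}\\
\langle\phi(\xi),\phi(\xi')\rangle&=\langle h,h'\rangle^2\langle x,x'\rangle^2.\label{eq:overlap}
\end{align}
Let $\mathcal K$ be the semialgebraic set of $g$ for which $\mathcal C$ is feasible. We may assume that its measure $p$ is positive.

First we derive \eqref{eq:factor} by the usual duality argument~\cite{GPT}. Make all LMIs nonstrict, collect them as $\mathcal M(\Phi,X)\succeq0$, and let $\mathcal S$ be the set of pairs $(\Phi,X)$ that satisfy this LMI and the equations. Each point of $\mathcal S$ is a limit of solutions of $\mathcal C$, along the segment joining it to one such solution. Hence $-x^T\Phi(h)x\ge0$ on $\mathcal S$. Restrict to the affine hull of $\mathcal S$, and compress $\mathcal M$ to its range at a relative interior point. This describes $\mathcal S$ by a strictly feasible LMI. Semidefinite duality then gives $B(\xi)\succeq0$ and $\beta(\xi)\ge0$ with
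\[
-x^T\Phi(h)x=\langle\mathcal M(\Phi,X),B(\xi)\rangle+\beta(\xi)\quad\text{on }\mathcal S.
\]
Choose a feasible $X$ for each $g\in\mathcal K$. By \eqref{eq:form}, we obtain \eqref{eq:factor} with $L_0=L+1$ and $\mu=\lambda\sqrt{n/2}$. The integer $d$ of Lemma~\ref{lem:transfer} satisfies $d\le C\ell$.

Next we choose the distribution of $\xi$. Let $x$ be uniform on $\{\pm n^{-1/2}\}^n$. Comparison with Gaussian moments gives
\begin{align}
\E\langle x,x'\rangle^{2j}\le(2j-1)!!\,n^{-j}\le j!\,(2/n)^j.
\label{eq:xmom}
\end{align}
Independently, let $h$ be $k^{-1/2}$ times the indicator vector of a uniform $k$-element subset of $\mathbb{I}_r$, where $k=\min\{r,\lceil\sqrt{rd}\rceil\}$. We claim that
\begin{align}
\E\langle h,h'\rangle^{2j}\le(625d/r)^j,\qquad 0\le j\le d.
\label{eq:hmom}
\end{align}
This is trivial if $d>r$. Otherwise $rd\le k^2\le4rd$. The intersection size $Y=k\langle h,h'\rangle$ satisfies $\E\binom Yj\le(k^2/r)^j/j!$, and so $\E e^Y\le e^{(e-1)k^2/r}\le e^{7d}$. Since $y^{2d}\le(2d/e)^{2d}e^y$ for $y\ge0$, we get $\|Y\|_{L^{2d}}\le2de^{5/2}\le25d$. This proves \eqref{eq:hmom}.

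Take $t=\frac1{50}\sqrt{rn/d}$. By \eqref{eq:overlap}--\eqref{eq:hmom}, the $j$th term of \eqref{eq:moment} is at most $2^{-j}$, so Lemma~\ref{lem:transfer} applies. If $c$ is small enough, the assumption on $\lambda$ gives $\mu\le t/48$. Therefore $t/24\le3\sqrt{2\log(1/p)}+7$, which yields $p\le Ce^{-ct^2}$.
\end{IEEEproof}

The bound is nearly attained by replacing the scalar weights in \eqref{eq:sum} with matrices. The construction is the symmetric extension used in~\cite{DPS} and, for random tensors, in~\cite{BGL,Hastings}. Fix $N\ge1$. On the symmetric tensors in $(\R^r)^{\otimes N}$, let
\[
E_{ij}=\sum_{a=1}^N(e_ie_j^T)^{(a)},\qquad \Gamma_{ij}=\frac{E_{ij}+E_{ji}}{2N},
\]
where the superscript indicates the tensor factor acted upon.

\begin{theorem}\label{th:upper}
The PLMI \eqref{eq:PLMI} holds if
\begin{align}
\sum_{i,j}\Gamma_{ij}\otimes\Phi_{ij}\prec0.
\label{eq:new}
\end{align}
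This LMI has size $L_N=n\binom{N+r-1}{N}$. If $L_N\le e^n$ and $\lambda\ge C\sqrt{1+r/N}$, then the data \eqref{eq:data} satisfy \eqref{eq:new} with probability at least $1-e^{-2n}$.
\end{theorem}
\begin{IEEEproof}
For $|h|=1$, the quadratic form of \eqref{eq:new} at $h^{\otimes N}\otimes x$ equals $x^T\Phi(h)x$. This proves sufficiency. Since $\sum_i\Gamma_{ii}=I$, for the data \eqref{eq:data} the LMI reads $Z\prec\lambda I$, where $Z=\sum_{i,j}\Gamma_{ij}\otimes G_{ij}$.

The operator $\sum_{i,j}e_ie_j^T\otimes e_je_i^T$ exchanges two tensor factors. On symmetric tensors we thus have $\sum_{i,j}E_{ij}E_{ji}=N(r+N-1)I$. Using $(E+E^T)^2\preceq2(EE^T+E^TE)$, we find
\[
\sigma^2:=\Bigl|\sum_{i,j}\Gamma_{ij}^2\Bigr|_{\rm op}\le\frac{r+N-1}{N}.
\]
We apply the moment argument of~\cite{HT}. Let $G$ be a GOE matrix. Its entries have nonnegative covariances, so Wick's formula gives
\[
\E\tr Z^{2k}=\sum_\pi w_\pi\tr\sum_{\alpha\sim\pi}\Gamma_{\alpha_1}\cdots\Gamma_{\alpha_{2k}},
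\]
with $w_\pi\ge0$ and $\sum_\pi w_\pi=\E\tr G^{2k}$. Here $\pi$ runs over the pairings of $\mathbb{I}_{2k}$, and $\alpha\sim\pi$ means that paired positions carry the same index in $\mathbb{I}_r^2$. Assign one auxiliary tensor factor to each pair. The inner sum is then a product of $2k$ operators, each of which is the block row or block column $(\Gamma_\alpha)_\alpha$ tensored with an identity. Each has norm $\sigma$. Together with Gaussian concentration for $|G|_{\rm op}$, this gives
\begin{align}
\bigl(\E|Z|_{\rm op}^{2k}\bigr)^{1/2k}\le L_N^{1/2k}\,\sigma\bigl(2+C\sqrt{k/n}\bigr).
\label{eq:Z}
\end{align}
Take $k=n$ and apply Markov's inequality.
\end{IEEEproof}

For sum relaxations, the margin can be read from the weights.

\begin{theorem}\label{th:sum}
Let $\mathcal C$ be a sum relaxation \eqref{eq:sum}. If some $\tr M_k\le0$, then $\lambda(\mathcal C)=\infty$. Otherwise, $\kappa=\max_k|M_k|/\tr M_k$ satisfies
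\begin{align}
a_n\kappa&\le\lambda(\mathcal C)\le\bigl(2+2\sqrt{\log(2q)/n}\bigr)\kappa,\label{eq:kappa}\\
\kappa&\ge c\,(r-2)/\log(2q).\label{eq:kappalow}
\end{align}
Conversely, for each integer $s\ge1$ there is a sum relaxation with $q\le r^225^s$ and $\kappa\le1+4\lceil r/s\rceil$.
\end{theorem}
\begin{IEEEproof}
The $k$th LMI reads $|M_k|G^{(k)}\prec\lambda(\tr M_k)I$, where $G^{(k)}$ is a GOE matrix. If $\tr M_k\le0$, all diagonal entries of $G^{(k)}$ must be negative, which has probability $2^{-n}<1/2$. If all traces are positive, the worst single LMI gives the lower bound in \eqref{eq:kappa}. Concentration and a union bound give the upper bound.

Normalize $\tr M_k=1$. Apply sufficiency to data whose blocks are multiples of $I$. By Farkas' lemma, $hh^T$ lies in the convex hull of the $M_k$ for every unit $h\ge0$. Let $\epsilon\in\{\pm1\}^r$ be uniform, and let $h$ be the normalized indicator vector of its more frequent sign. Then
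\[
r/2-1\le\langle\epsilon\epsilon^T-I,hh^T\rangle\le\max_k\langle\epsilon\epsilon^T-I,M_k\rangle.
\]
Each term of the maximum is quadratic in $\epsilon$ and has $L^2$ norm at most $\sqrt2\kappa$. By hypercontractivity with $p=2+\log q$, the expected maximum is at most $C\kappa\log(2q)$. This proves \eqref{eq:kappalow}.

For the converse, split the coordinates into $b=\lceil r/s\rceil$ groups of size at most $s$. The unit sphere of each group has a $1/2$-net of at most $5^s$ points, whose convex hull contains the ball of radius $1/2$. Let $V$ be the union of these nets. Every unit $h$ lies in $2\sqrt b\operatorname{conv}V$. Hence $hh^T$ lies in the convex hull of the matrices
\[
M_{vw}=4b\,vw^T+(1-4b\,w^Tv)I/r,\qquad v,w\in V.
\]
They have trace $1$ and norm at most $1+4b$.
\end{IEEEproof}

Combining the three theorems solves the problem of Section~II up to logarithmic factors.

\begin{corollary}\label{cor:main}
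Let $m=\min\{r,n\}$ and $(rn)^3\le L\le e^m$. Let $\theta_{\rm all}$ and $\theta_{\rm sum}$ be the infima of the conservatism over all LMI conditions and over all sum relaxations, respectively, of size at most $L$. Then
\begin{align*}
\frac{c}{\log\log L}\sqrt{\frac m{\log L}}&\le\theta_{\rm all}\le C\sqrt{\frac{m\log r}{\log L}},\\
c\,\frac{\sqrt{rm}}{\log L}&\le\theta_{\rm sum}\le C\,\frac{\sqrt{rm}}{\log L}.
\end{align*}
\end{corollary}
\begin{IEEEproof}
The assumption forces $m\ge3$, and $\lambda_*$ has order $\sqrt{r/m}$ by Lemma~\ref{lem:true}. In Theorem~\ref{th:lower}, we have $rn/\ell\ge cm/\log^2m$, so the probability bound is below $1/2$ for large $m$. This gives the lower bound on $\theta_{\rm all}$. For bounded $m$, use $\theta_{\rm all}\ge1$.

For the upper bound, apply Theorem~\ref{th:upper} with the largest $N$ such that $nr^N\le L$. Then $L_N\le L$ and $\log L/(3\log r)\le N\le r$. The bounds on $\theta_{\rm sum}$ follow from Theorem~\ref{th:sum}, with the largest $s$ such that $nr^225^s\le L$.
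\end{IEEEproof}

\begin{remark}
Take $n=r$ large and the data \eqref{eq:data}.
\begin{enumerate}
\item The best conditions of polynomial size have conservatism $r^{1/2+o(1)}$. The best sum relaxations of polynomial size have $r^{1+o(1)}$.
\item Bounded conservatism requires size $\exp(\Omega(r/\log^2r))$, and size $e^r$ suffices. Thus nearly exponential growth is unavoidable for this accuracy, whatever technique is used to derive the LMIs.
\item The LMI \eqref{eq:new} has no slack variables. Once matrix weights are allowed, slack variables reduce the conservatism by at most logarithmic factors in the range of Corollary~\ref{cor:main}.
\end{enumerate}
\end{remark}

\begin{remark}
Theorem~\ref{th:lower} concerns the certification of given data, that is, given Lyapunov matrices and gains. It does not exclude that a design procedure finds other values that are easier to certify. Nor does it cover algorithms that choose their LMIs after inspecting the data, or conditions that use the shapes of the membership functions. The constants are not optimized, and the theorem is informative only for large $r$ and $n$.
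\end{remark}

\begin{remark}
Lemma~\ref{lem:transfer} is not specific to double sums. For fixed $k\ge3$, take $\phi(x)=x^{\otimes k}$ with $x$ uniform on $\{\pm n^{-1/2}\}^n$. Since $\E|\langle x,x'\rangle|^{kj}\le(kj/n)^{kj/2}$, condition \eqref{eq:moment} holds with $t=c_kn^{k/4}/d^{(k-2)/4}$. Consider an LMI, affine in the tensor, that certifies the upper bound $\mu$ for a standard Gaussian $k$-tensor on the unit sphere with probability at least $1/2$. The duality argument above and Lemma~\ref{lem:transfer} give $\mu\ge t/24-6$. Bounds of this kind were previously obtained for the SOS hierarchy~\cite{HKP,BGL,PR}.
\end{remark}

\section{Examples}

\begin{example}
Let $n/r\to\infty$. By Lemma~\ref{lem:true} and \eqref{eq:kappa}, both conditions of Lemma~\ref{lem:known} have conservatism $(1+o(1))\kappa$. Their weights give
\[
\kappa_{\rm Tuan}=\sqrt{1+\frac{(r-1)^2}{2}},\qquad
\kappa_{\rm Kim\text{-}Lee}=\sqrt{\frac{r+1}2}.
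\]
For $r=16$, these values are about $10.65$ and $2.92$. The improvement in~\cite{KL} is therefore large on typical data. The P\'olya condition without slack variables on $N$-fold sums~\cite{Sala}, $2\le N\le r$, contains the LMI $\sum_{i\ne j\in\mathbb{I}_N}\Phi_{ij}\prec0$. Its weight has trace zero, so no margin suffices.

The standard slack variable condition~\cite{Kim2000,Liu} asks for $X_{ji}=X_{ij}^T$ with
\[
\Phi_{ii}\prec X_{ii},\quad\Phi_{ij}+\Phi_{ji}\preceq X_{ij}+X_{ji}\ \ (i\ne j),\quad[X_{ij}]\prec0.
\]
It is feasible whenever \eqref{eq:new} holds with $N=1$. In that case $\sum_{i,j}\Gamma_{ij}^2=\frac{r+1}2I$. By \eqref{eq:Z} with $k=\lceil\sqrt n\rceil$, the conservatism is at most $(1+o(1))\sqrt{(r+1)/2}$. In this limit, one LMI of size $rn$ matches the $r2^{r-1}$ LMIs of~\cite{KL}.
\end{example}

\begin{example}
Consider the fuzzy control system
\[
\dot x=\sum_{i=1}^rh_iB_iu,\qquad u=\sum_{j=1}^rh_jF_jx,
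\]
with $B_i=e_i^T\otimes I_n$ and $F_j=-\frac\lambda2B_j^T+\Delta_j$. The gain errors $\Delta_j$ have independent centered Gaussian entries of variance $1/(2n)$. The Lyapunov function $x^Tx$ leads to \eqref{eq:PLMI} with $\Phi_{ij}=B_iF_j+(B_iF_j)^T$, and these are exactly the data \eqref{eq:data}.

Take $n=r$ and $\lambda=5$. By \eqref{eq:EY} below and concentration, the PLMI holds with probability at least $1-e^{-r/4}$. By Theorem~\ref{th:lower}, for large $r$, every LMI condition of size at most $\exp(cr/\log^2r)$ confirms this with probability at most $Ce^{-cr}$.
\end{example}

\section{Conclusions}

For double sums with Gaussian coefficients and sizes between $(rn)^3$ and $e^{\min\{r,n\}}$, the least conservatism of LMI conditions has been determined up to logarithmic factors, and that of sum relaxations up to constants. The lower bound holds for every condition that is affine in the data and uses no complexity assumption. It remains open whether the logarithmic gap in Corollary~\ref{cor:main} can be closed, and whether a similar law holds when the Lyapunov matrix and the gains are optimized for a random plant.

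\appendices

\section{Proof of Lemma~\ref{lem:true}}\label{app:true}

Let $Y$ be the maximum of $\sum_{i,j}h_ih_jx^TG_{ij}x$ over unit vectors $h\ge0$ and $x$. The PLMI holds exactly when $Y<\lambda$. Thus $\lambda_*$ is a median of $Y$, and $\lambda_*\ge a_n$. Since $Y$ is $\sqrt{2/n}$-Lipschitz in $g$, we have $|\lambda_*-\E Y|\le\sqrt{2/n}$.

Put $a=\langle h,h'\rangle$ and $b=\langle x,x'\rangle$. By \eqref{eq:overlap}, the increments of the process have variance
\[
\tfrac4n(1-a^2b^2)\le\tfrac8n(2-a-b).
\]
The right side is the increment variance of $\frac2{\sqrt n}(\langle\gamma,h\rangle+\langle\gamma',x\rangle)$, with $\gamma,\gamma'$ independent standard Gaussian vectors. The Sudakov--Fernique inequality states that larger increment variances give a larger expected maximum. Hence
\begin{align}
\E Y\le2+2\sqrt{r/n}.
\label{eq:EY}
\end{align}

It remains to prove $\lambda_*\ge c\sqrt{r/n}$ for large $r$. Fix $x$, and let $W_{ij}=x^TG_{ij}x$. These are independent with variance $2/n$. Among unit vectors $v\ge0$ with $v_1=0$, choose the one maximizing $\sum_j(W_{1j}+W_{j1})v_j$. The expected maximum is at least $c\sqrt{r/n}$ for large $r$. For $h=(e_1+v)/\sqrt2$, the other terms of $h^TWh$ have mean zero, because $v$ is independent of the entries they involve. Thus $\E Y\ge c\sqrt{r/n}$, and the claim follows.

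\section{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

We add the noise in stages of doubling variance. At each stage, we split off the part of $A^{1/2}$ that has high degree in the new noise. The part that passes all stages is nearly a polynomial. The other parts give small semidefinite functions, to which the procedure is applied again. Assume $\|A\|\le1$.

\emph{Step 1: Decomposition.} Put
\begin{align*}
p_k&=2^k\varepsilon,\quad b_k=40k^22^k\qquad(0\le k\le K),\\
p_{K+1}&=p_K/22,\qquad v_k=\textstyle\sum_{i>k}p_i,
\end{align*}
where $\varepsilon$ is determined by $\sum_kp_k=1$. Then $\varepsilon\le2^{-K}$ and $v_K\ge1/45$. Let $g_0,\ldots,g_{K+1}$ be independent standard Gaussian vectors in $\R^D$, and set
\[
H=A^{1/2},\qquad W=H\Bigl(\sum_{k=0}^{K+1}\sqrt{p_k}\,g_k\Bigr).
\]
Let $\Pi_k$ be the entrywise orthogonal projection onto Hermite degree at most $b_k$ in $g_k$. Define
\[
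W_k=(1-\Pi_k)\Pi_{k-1}\cdots\Pi_0W,\qquad W_*=\Pi_K\cdots\Pi_0W,
\]
so that $W=\sum_{k=0}^KW_k+W_*$. The matrix $W_k$ depends only on $g_0,\ldots,g_k$ and on the standard Gaussian vector $\zeta_k=v_k^{-1/2}\sum_{i>k}\sqrt{p_i}\,g_i$. Define semidefinite functions on $\R^D$ by
\[
R_k(\zeta_k)=\E[W_k^TW_k\mid\zeta_k],\quad S(g_{K+1})=\E[W_*^TW_*\mid g_{K+1}].
\]
The summands of $W$ involve disjoint sets of Hermite polynomials in $(g_0,\ldots,g_K)$. The cross terms in $\E[W^TW\mid g_{K+1}]$ therefore vanish, and
\begin{align}
T_{v_K}A=\sum_{k=0}^KT_{v_K/v_k}R_k+S.
\label{eq:decomp}
\end{align}

Let $W_{\mathbf n}$ be the component of $W$ with degree $n_k$ in each $g_k$, and let $H_j$ be the component of $H$ of degree $j$. For $z_k\in[0,1]$, correlate each $g_k$ with a copy at correlation $z_k$. The two arguments of $H$ then have correlation $\sum_kp_kz_k$, so
\[
\sum_{\mathbf n}\|W_{\mathbf n}\|^2\prod_kz_k^{n_k}=\sum_j\|H_j\|^2\Bigl(\sum_kp_kz_k\Bigr)^j .
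\]
The coefficients are nonnegative, and the identity extends to all $z_k\ge0$. In particular,
\begin{align}
\sum_{\mathbf n}\|W_{\mathbf n}\|^2\prod_kz_k^{n_k}=\|H\|^2\quad\text{if }\sum_kp_kz_k=1.
\label{eq:gen}
\end{align}

\emph{Step 2: $\|R_0\|\le\delta_0:=2^{-1/2}$.} Since $b_0=0$, the projection $\Pi_0$ averages over $g_0$. Let $W'$ be $W$ with $g_0$ resampled. Then $R_0=\frac12\E[(W-W')^2\mid\zeta_0]$. We use an inequality of Powers--St{\o}rmer type~\cite{PS}. If $y$ is a unit eigenvector of $W-W'$ with eigenvalue $\nu$, then $W,W'\succeq0$ gives
\[
|y^T(W^2-W'^2)y|=|\nu|\,y^T(W+W')y\ge\nu^2.
\]
Summing squares over an eigenbasis gives $|(W-W')^2|\le|W^2-W'^2|$. By Jensen's inequality and $\langle W^2,W'^2\rangle\ge0$,
\[
\|R_0\|^2\le\tfrac14\E|W^2-W'^2|^2\le\tfrac12\|A\|^2 .
\]

\emph{Step 3: $\|R_k\|\le\delta_k:=e^{-2^{k+1}}$ for $1\le k\le K$.} Let $\tau=1/(5k)$. In \eqref{eq:gen}, take $z_{k-1}=1-2\tau$, $z_k=1+\tau$, and all other $z_i=1$. The components of $W_k$ have $n_{k-1}\le b_{k-1}$ and $n_k>b_k$. Hence
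\[
\|W_k\|^2\le(1-2\tau)^{-b_{k-1}}(1+\tau)^{-b_k}\|H\|^2.
\]
The logarithm of the factor is at most
\begin{align*}
&b_{k-1}(2\tau+4\tau^2)-b_k(\tau-\tau^2/2)\\
&\qquad\le40\cdot2^k\bigl(-k\tau+\tfrac52k^2\tau^2\bigr)=-2^{k+2}.
\end{align*}
Thus $\|W_k\|\le\delta_k\|H\|$. This estimate holds for every square-integrable complex matrix function $H$.

Let $\mathcal W_kH$ be the block column of the coefficients of $W_k$ in the orthonormal Hermite basis of $(g_0,\ldots,g_k)$, viewed as a function of $\zeta_k$. The map $\mathcal W_k$ is linear, and
\[
(\mathcal W_kH)^*(\mathcal W_kH)=\E[W_k^*W_k\mid\zeta_k]\preceq\E[W^*W\mid\zeta_k].
\]
Consider the norms $N_p(F)=(\E\tr(F^*F)^{p/2})^{1/p}$, with $N_\infty(F)$ the essential supremum of $|F|_{\rm op}$. We have shown that $\mathcal W_k$ has norm at most $\delta_k$ for $N_2$ and at most $1$ for $N_\infty$. The noncommutative Riesz--Thorin theorem~\cite{PX} bounds the norm for $N_4$ by the geometric mean of these two norms. (Apply it to finitely many blocks and use monotone convergence.) For $H=A^{1/2}$, it follows that
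\[
\|R_k\|=N_4(\mathcal W_kH)^2\le\delta_kN_4(H)^2=\delta_k\|A\|.
\]

\emph{Step 4: $S$ is nearly a polynomial.} Let $\mathcal P$ be the convex cone of everywhere positive semidefinite matrix polynomials of degree at most $2b_K=80K^22^K$. Write $S=F^TF$, where $F(g_{K+1})$ is the block column of Hermite coefficients of $W_*$ in $(g_0,\ldots,g_K)$. By \eqref{eq:decomp},
\[
\E|F|^4=\E(\tr S)^2\le\E(\tr A)^2\le L.
\]
Also $\|H\|^2=\E\tr A\le\sqrt L$. In \eqref{eq:gen}, take $z_K=1/2$, $z_{K+1}=12$, and all other $z_i=1$. The component $F_j$ of degree $j$ then satisfies $\|F_j\|^2\le2^{b_K}12^{-j}\sqrt L$. For $F_>=\sum_{j>b_K}F_j$, hypercontractivity gives
\[
(\E|F_>|^4)^{1/4}\le\sum_{j>b_K}3^{j/2}\|F_j\|\le2^{-b_K/2}L^{1/4}.
\]
The polynomial $(F-F_>)^T(F-F_>)$ belongs to $\mathcal P$. It differs from $S$ pointwise by at most $2|F||F_>|+|F_>|^2$. Therefore
\[
\operatorname{dist}(S,\mathcal P)\le\eta:=3\sqrt L\,2^{-b_K/2},
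\]
where the distance is taken in $\|\cdot\|$.

\emph{Step 5: Iteration.} Let $\omega(v)\le1$ be the supremum of $\operatorname{dist}(T_vA,\mathcal P)$ over all $A:\R^D\to\Sy_+^L$ with $\|A\|\le1$. The distance to $\mathcal P$ is sublinear, and every $T_w$ is a contraction that preserves $\mathcal P$. Applying $T_{v/v_K}$ to \eqref{eq:decomp} gives
\begin{align}
\omega(v)\le\sum_{k=0}^K\delta_k\,\omega(v/v_k)+\eta,\qquad v\le v_K.
\label{eq:rec}
\end{align}
Put $a=1/(40\varepsilon)\ge2^K/40$. Since $1-s\ge e^{-4s}$ on $[0,44/45]$ and $1-v_k\le2^{k+1}\varepsilon$, we have $v_k^{-a}\le e^{2^{k+1}/10}$. Consequently,
\[
\sum_k\delta_k\le\sum_k\delta_kv_k^{-a}\le\frac{e^{1/5}}{\sqrt2}+\sum_{k\ge1}e^{-0.9\cdot2^{k+1}}<0.9.
\]
The bound $\omega(v)\le(v/v_K)^a+10\eta$ is trivial for $v\ge v_K$. By \eqref{eq:rec}, it extends from $v\ge v_Kv_0^j$ to $v\ge v_Kv_0^{j+1}$. It therefore holds for all $v\in(0,1]$. For $v=1/144$, we have $v/v_K\le45/144<1/e$, and so
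\[
\omega(1/144)\le e^{-2^K/40}+30\sqrt L\,2^{-20\cdot2^K}\le2\sqrt L\,e^{-2^K/40}.
\]
The distance is attained because $\mathcal P$ is closed and finite dimensional. This proves the lemma.

\section{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}

\emph{Step 1: Extension to all $g$.} Put $\varrho(g)=1+\operatorname{dist}(g,\mathcal K)$. The distance is $1$-Lipschitz and vanishes with probability at least $p$. Its mean is thus at most $\sqrt{2\log(1/p)}$, and
\begin{align}
\|\varrho\|\le\sqrt{2\log(1/p)}+2.
\label{eq:rho}
\end{align}
Fix a dense sequence in $\mathcal K$. Let $\hat g$ be its first term within distance $\varrho(g)$ of $g$, and put $y=g-\hat g$. The matrices
\begin{align*}
A(g)&=A_0(\hat g)\oplus\frac12\begin{bmatrix}\varrho(g)&-y^T\\-y&\varrho(g)I\end{bmatrix},\\
B(\xi)&=B_0(\xi)\oplus\begin{bmatrix}1\\\phi(\xi)\end{bmatrix}\begin{bmatrix}1\\\phi(\xi)\end{bmatrix}^T
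\end{align*}
belong to $\Sy_+^{L_1}$, and $A$ is measurable. For all $g$ and $\xi$,
\begin{align}
\langle A(g),B(\xi)\rangle=\mu+\varrho(g)-\langle g,\phi(\xi)\rangle.
\label{eq:ext}
\end{align}

\emph{Step 2: Rescaling.} This step is in the spirit of~\cite{BDP}. Compress all matrices to the sum of the ranges of the $B(\xi)$, and let $\bar B\succ0$ maximize the determinant on their convex hull. First-order optimality gives $\tr(\bar B^{-1}B(\xi))\le L_1$. Replace $A$ by $\bar B^{1/2}A\bar B^{1/2}$ and $B$ by $\bar B^{-1/2}B\bar B^{-1/2}$. This preserves \eqref{eq:ext}, and the identity matrix is now a convex combination of the $B(\xi)$. Hence $\tr A(g)\le\mu+\varrho(g)+|g|$, and
\begin{align}
|B(\xi)|\le L_1,\qquad\|A\|\le\mu+\|\varrho\|+\sqrt D.
\label{eq:norms}
\end{align}

\emph{Step 3: Testing the factorization.} Let $\mathrm{He}_j$ be the monic Hermite polynomials, and define
\begin{align*}
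f_s(g,\xi)&=\sum_{j=0}^d\frac{s^j}{j!}\mathrm{He}_j(\langle g,\phi(\xi)\rangle),\\
\Lambda_s(g)&=\E_\xi[f_s(g,\xi)B(\xi)].
\end{align*}
Hermite orthogonality gives
\[
\E_g[f_s(g,\xi)f_s(g,\xi')]=\sum_{j=0}^d\frac{s^{2j}}{j!}\langle\phi(\xi),\phi(\xi')\rangle^j.
\]
By \eqref{eq:moment} and \eqref{eq:norms}, for $0\le s\le t$,
\begin{align}
\|\E_\xi f_s\|\le\sqrt2,\qquad\|\Lambda_s\|\le\sqrt2L_1.
\label{eq:Lambda}
\end{align}

Let $\tilde A$ be the polynomial of degree at most $d$ given by Lemma~\ref{lem:smooth}. The function $f_t(\cdot,\xi)$ is the truncation at degree $d$ of $e^{t\langle g,\phi(\xi)\rangle-t^2/2}$, which is the density of the shifted vector $g+t\phi(\xi)$ with respect to the Gaussian measure. Since $\tilde A$ is semidefinite everywhere,
\begin{align}
\E\langle\tilde A,\Lambda_t\rangle=\E_{g,\xi}\langle\tilde A(g+t\phi(\xi)),B(\xi)\rangle\ge0.
\label{eq:pos}
\end{align}
On the other hand, $T_{1/144}\Lambda_t=\Lambda_{t/12}$. We also have $\E_gf_s=1$ and $\E_g[\langle g,\phi(\xi)\rangle f_s]=s$. By \eqref{eq:ext} and \eqref{eq:Lambda},
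\[
\E\langle T_{1/144}A,\Lambda_t\rangle=\E\langle A,\Lambda_{t/12}\rangle\le\mu+\sqrt2\|\varrho\|-t/12.
\]
By Lemma~\ref{lem:smooth}, the choice of $K$, \eqref{eq:norms}, and \eqref{eq:Lambda},
\[
\|T_{1/144}A-\tilde A\|\,\|\Lambda_t\|\le L_1^{-1/2}\|A\|\le\mu+\|\varrho\|+1.
\]
Combining the last two bounds with \eqref{eq:pos} gives $t/12\le2\mu+3\|\varrho\|+1$. The lemma follows from \eqref{eq:rho}.

\end{document}
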